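# Oblivious Data Sets: Independence from Continuous Sensitive Features at Optimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to replace the non-sensitive features of $n$ records by close approximations so that the entire released data set is nearly independent, in total variation, of all its sensitive features. The sensitive features may be continuous or high-dimensional, the distribution is unknown, and $n$ training records are available. We show that this can be done, with distortion approaching that of the best independent approximation, whenever the conditional expectations given the sensitive features lie in a ball of a reproducing kernel Hilbert space. For binary features with Sobolev smoothness $\alpha>d/2$ on $[0,1]^d$, the minimax excess distortion at a small dependence level $\eta$ is $\min\{1,n^{-1/2}(n/\eta^2)^{d/(4\alpha)}\}$, up to the square root of a logarithm. For $\alpha<d/2$, nothing is asymptotically better than tossing a coin between the raw data and pure noise. No map that is determined by the training sample and applied to each record separately attains these guarantees, at any smoothness.

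## 1 Introduction

A data set can carry information about age, income or ancestry after these columns have been deleted, because the remaining columns depend on them. Fair representation learning tries to remove this dependence before the data are used.

Grünewälder and Khaleghi (2020) asked for an approximation of the non-sensitive features $X$ that is independent of the sensitive features $S$, where $S$ may be continuous. They relaxed independence to decorrelation in a reproducing kernel Hilbert space (RKHS) with feature map $\phi$, and solved the relaxed problem by
$$\phi(X)-E^S\phi(X)+E\phi(X).\tag{1}$$
They closed by asking whether the relation of these features to the image of $\phi$ could be used to reach complete independence.

With a known distribution, this is a problem of optimal transport. With an unknown one there is a statistical obstacle. A learning algorithm sees all $n$ records together, for instance through a kernel matrix. If one estimate with error $\varepsilon_n$ is used to correct every record, the remaining dependence becomes visible once $n\varepsilon_n^2$ is large. Nonparametric estimation errors are always in this regime. This leads to the following question.

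> *Can a whole data set be made independent of continuous sensitive features, at no greater distortion than if the distribution were known?*

**Contributions.** We show that both goals can be met asymptotically, and we determine how much smoothness this takes.

Our construction randomizes the estimate in (1) so that its error is symmetric given everything released so far. The errors then do not accumulate, and the output is close to an i.i.d. sequence with a prescribed law (Proposition 1). For finitely-valued $X$, Theorem 1 gives a finite-sample guarantee for every bounded kernel on the sensitive features and every law of $S$. Theorem 2 extends the conclusion to compact feature spaces.

Theorem 3 shows that the rate is minimax optimal on Sobolev classes, up to the square root of a logarithm, and that there is a sharp threshold at smoothness $d/2$. In particular, the Lipschitz assumption of Grünewälder and Khaleghi suffices if and only if $S$ is one-dimensional. Proposition 2 shows that processing the records jointly is necessary.

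**Related Work.** Tabak and Trigila (2018) and Johndrow and Lum (2019) remove the dependence on general covariates by transporting conditional laws. Chzhen and Schreuder (2022) obtain exact finite-sample demographic parity for one real-valued prediction and finitely many groups. Gitiaux and Rangwala (2021) certify representations against arbitrary tests. Kong et al. (2025) treat continuous sensitive features through integral probability metrics, and Akbari et al. (2026) study nonlinear erasure with kernels. The guarantees in these works concern one record at a time. We know of no earlier result giving joint independence of a whole data set at optimal distortion over nonparametric classes of conditional laws with continuous $S$.

Total variation over a whole sample does appear in conditional independence testing. The plug-in bound of Berrett et al. (2020) needs an auxiliary sample much larger than $nd$, even in a Gaussian model with $d$ parameters. Barber and Janson (2022) resample in parametric models by conditioning on a perturbed estimator, and Kim et al. (2022) analyse local permutations. The threshold $d/2$ also occurs in the asymptotic equivalence of regression and white noise (Brown and Low, 1996; Reiß, 2008).

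Several ideas are borrowed. Hiding an RKHS function under a Gaussian process is due to Hall et al. (2013). Making outputs look like noise by centring at the observer's posterior is the principle behind Kyle's (1985) insider and posterior matching (Shayevitz and Feder, 2011). For Gaussian linear models, the corresponding objects are recursive residuals (Brown et al., 1975). The log-determinant potential is standard in Gaussian process bandits (Srinivas et al., 2010).

**Organization.** Sections 2 and 3 fix the notation and the problem. Section 4 describes the construction, and Section 5 combines it with estimates from data. Section 6 contains the lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

We write $x_{1:n}=(x_1,\dots,x_n)$ and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The features $X$ and $S$ take values in $\mathbb X$ and $\mathbb S$. Distortion is measured by a cost $c:\mathbb X^2\to[0,1]$, for example a multiple of $\|\phi(x)-\phi(z)\|^2$.

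**Kernels on the sensitive features.** Let $\ell$ be a bounded measurable kernel on $\mathbb S$, with separable RKHS $\mathcal G$ and feature map $\psi$. For $\lambda>0$ define
$$\gamma_n(\lambda)=\sup_{s_{1:n}}\ \log\det\Big(I+\lambda^{-1}\big(\ell(s_i,s_j)\big)_{i,j\le n}\Big).$$

**Transport costs.** Probability vectors on $\{1,\dots,m\}$, $m\ge2$, are written as rows. The point mass at $x$ is $e_x$, and the uniform vector is $\bar e$. Let
$$W(q,\nu)=\min_{\pi:\ q\pi=\nu}\ \sum_{x,z}q(x)\pi(x,z)c(x,z),$$
where $\pi$ ranges over stochastic matrices. The function $W$ is $1$-Lipschitz in each argument for $\|\cdot\|_1$.

## 3 Problem Formulation

As in Grünewälder and Khaleghi (2020), there are $2n$ independent records with an unknown law $P$. Half of them form the training sample $\mathcal T=(X_i',S_i')_{i\le n}$. A *procedure* is a randomized map from $\mathcal T$ and the remaining records $(X_t,S_t)_{t\le n}$ to new features $Z_{1:n}\in\mathbb X^n$.

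**Definition 1 (Dependence and excess distortion).** For a given procedure, let
$$\beta_n(P)=\big\|\mathrm{Law}(\mathcal T,Z_{1:n},S_{1:n})-\mathrm{Law}(\mathcal T,Z_{1:n})\otimes\mathrm{Law}(S_{1:n})\big\|_{TV},$$
$$\mathcal E_n(P)=\frac1n\sum_{t=1}^nE\,c(X_t,Z_t)-c^*(P).$$
Here $c^*(P)$ is the infimum of $E\,c(X,Z)$ over all $\mathbb X$-valued $Z$ that are independent of $S$, on any extension of the probability space.

The coefficient $\beta_n$ controls every function of the released data, including the kernel matrix. It does so even for an observer who knows $P$, the procedure and the training sample.

The benchmark $c^*$ cannot be beaten by more than $\beta_n$. Indeed, a maximal coupling turns $Z_t$ into a variable independent of $S_t$ by changing it with probability at most $\beta_n$.

**Problem 1.** Given a class $\mathcal P$ of laws, find procedures such that
$$\sup_{P\in\mathcal P}\beta_n(P)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\mathcal E_n(P)\le0.$$

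## 4 Releasing features with a prescribed law

In this section $\mathbb X=\{1,\dots,m\}$, and $p(s)=(p(x|s))_{x\le m}$ is the conditional law of $X$ given $S=s$. We assume that
$$\sum_{x=1}^m\big\|p(x|\cdot)-1/m\big\|_{\mathcal G}^2\le B^2.\tag{2}$$
The points $s_1,\dots,s_n$ are fixed and arbitrary, and the $X_t$ are independent with laws $p_t=p(s_t)$. We are given a target law $\nu$, probability vectors $q_t$ that serve as guesses of $p_t$, and radii $r_t\ge0$. The letters $y,z$ range over the support of $\nu$.

The vector (1) may have negative entries. We convert a vector of this form into a probability vector by an *affine* map, and sample $Z_t$ from the result. Since the map is affine, only the conditional mean of its argument affects the law of $Z_t$.

### 4.1 Padded transport plans

Let $\pi_t$ attain $W(q_t,\nu)$. To leave room for signed corrections, we reserve the mass $b^\tau(z)=\min\{\nu(z),\tau\}$, where $\tau\ge0$. Its total is $|b^\tau|\le m\tau$. Put $\Pi_t^\tau=\pi_tR^\tau$, where
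$$R^\tau(y,z)=(1-|b^\tau|)\Big(1-\frac{b^\tau(y)}{\nu(y)}\Big)\mathbf 1\{y=z\}+\frac{b^\tau(y)}{\nu(y)}\big(\nu(z)-b^\tau(z)\big).$$
The matrix $\Pi_t^\tau$ is non-negative and continuous in $\tau$. Direct summation gives three further properties.

- **(P1)** Its rows sum to $1-|b^\tau|$, and $q_t\Pi_t^\tau=\nu-b^\tau$.
- **(P2)** Its column $z$ vanishes if $\nu(z)\le\tau$.
- **(P3)** $\sum_{x,z}q_t(x)\Pi_t^\tau(x,z)c(x,z)\le W(q_t,\nu)+|b^\tau|$.

### 4.2 The algorithm

Fix $\lambda>0$ and $L\ge1$. Choose $a_1,\dots,a_n\in\mathbb R^n$ with $\langle a_t,a_{t'}\rangle=\ell(s_t,s_{t'})/\lambda$. Let $\mathbb V$ be the Euclidean space of $n\times m$ matrices with zero row sums, and let $\mathcal N$ be its standard Gaussian measure. For $\omega\in\mathbb V$ write $\omega[t]=a_t^\top\omega$. Define $v_{t,z}^\tau\in\mathbb V$ by
$$\langle v^\tau_{t,z},\omega\rangle=(\omega[t]\,\Pi_t^\tau)(z).$$

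**Algorithm 1.** Draw $D\sim\mathcal N$ and keep it secret. Set $\Lambda_1=\mathcal N$ and $H_1=I$. For $t=1,\dots,n$:

1. Let $\sigma_t(\tau)=\max_z\langle v^\tau_{t,z},H_t^{-1}v^\tau_{t,z}\rangle^{1/2}$, and let $\tau_t$ be the smallest solution of $\tau=r_t+L\sigma_t(\tau)$. Write $b_t,\Pi_t,v_{t,z},\sigma_t$ for the values at $\tau_t$, and put
$$A_t=\{\omega:\max_z|\langle v_{t,z},\omega\rangle|\le L\sigma_t\}.$$
2. Draw $\omega_t\sim\Lambda_t$ with fresh randomness, and set $\hat p_t=\bar e+(\omega_t-D)[t]$.
3. Form $w_t=b_t+(e_{X_t}-\hat p_t+q_t)\Pi_t$. If $w_t\ge0$, release $Z_t\sim w_t$. Otherwise release $Z_t\sim\nu$.
4. Update
$$\Lambda_{t+1}(d\omega)\ \propto\ \mathbf 1\{\omega-\omega_t\in A_t\}\,\big(\nu(Z_t)+\langle v_{t,Z_t},\omega-\omega_t\rangle\big)\,\Lambda_t(d\omega),$$
$$H_{t+1}=H_t+\frac{v_{t,Z_t}\otimes v_{t,Z_t}}{2\nu(Z_t)}.$$

To see the idea, write $p_t=\bar e+\theta[t]$. Apart from a rare event, the output depends on $\theta$ and $D$ only through $\theta+D$. For small $\lambda$, this sum is almost distributed as $\mathcal N$, and $\Lambda_t$ is its posterior. The error $p_t-\hat p_t=(\theta+D-\omega_t)[t]$ then comes from the difference of two posterior draws, so it is symmetric given the past.

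**Proposition 1.** *Assume (2), $\lambda B^2\le1$, and $\|q_t-p_t\|_1\le r_t$ for all $t$. Let $\delta=2mne^{-L^2/4}$. Then*
$$\|\mathrm{Law}(Z_{1:n})-\nu^{\otimes n}\|_{TV}\le\tfrac12\sqrt\lambda\,B+\delta,\tag{3}$$
$$\frac1n\sum_tE\,c(X_t,Z_t)\le\frac1n\sum_t\big(W(p_t,\nu)+4mr_t\big)+10\,m^{3/2}L\sqrt{\frac{\gamma_n(\lambda)}n}+2\sqrt\delta.\tag{4}$$

*Proof.* See Appendix A.1.

The radii $r_t$ do not appear in (3). Estimation error is paid for entirely in distortion.

Each step requires a small linear program, a scalar equation, linear algebra, and one draw from an explicit log-concave density. If each draw has total variation error $\varepsilon$, the output law changes by at most $n\varepsilon$.

## 5 Generating oblivious data sets

### 5.1 Finitely many non-sensitive values

We obtain $q_t$ and $r_t$ by kernel ridge regression on $\mathcal T$. As the target we use a transport barycentre of the fitted conditional laws.

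**Theorem 1.** *Let $\mathbb X=\{1,\dots,m\}$, $B>0$ and $\eta\in(0,1)$. There is a procedure such that, for every $P$ satisfying (2),*
$$\beta_n(P)\le\eta\qquad\text{and}\qquad\mathcal E_n(P)\le Cm^2\sqrt{\frac{\big(1+\gamma_n(\eta^2/(4B^2))\big)\log(mn/\eta)}{n}},$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A.2.

**Example.** Let $\mathbb S$ be a subset of the unit ball of $\mathbb R^d$, and let the conditional probabilities be affine in $s$. With $\ell(s,s')=1+\langle s,s'\rangle$ we have $\gamma_n(\lambda)\le(d+1)\log(1+2n/\lambda)$. Suppose that $m$ is fixed and $B$ is polynomial in $n$. Then dependence $n^{-10}$ and vanishing excess distortion are achieved together for every $d=o(n/\log^2n)$.

### 5.2 General non-sensitive features

The next result uses a standard assumption from the theory of conditional mean embeddings (Fukumizu et al., 2004).

**Theorem 2.** *Let $\mathbb X$ and $\mathbb S$ be compact metric spaces, and let $c$ and $\ell$ be continuous. Let $\mathcal H$ be the RKHS of a continuous kernel on $\mathbb X$, and assume it is dense in $C(\mathbb X)$. Let $\mathcal P$ consist of the laws under which, for every $h\in\mathcal H$, the function $s\mapsto E(h(X)|S=s)$ has a version in $\mathcal G$ of norm at most $B\|h\|_{\mathcal H}$. Then Problem 1 is solvable for $\mathcal P$.*

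*Proof.* See Appendix A.3.

## 6 Limits on obliviousness

### 6.1 The smoothness threshold

Let $\mathbb X=\{-1,1\}$, $c(x,z)=\mathbf 1\{x\ne z\}$ and $\mathbb S=[0,1]^d$. The Sobolev space $H^\alpha$ consists of the restrictions to $\mathbb S$ of real functions $\sum_{j\in\mathbb Z^d}f_je^{i\pi\langle j,s\rangle}$. Its squared norm is the infimum of $\sum_j(1+|j|^2)^\alpha|f_j|^2$ over such representations.

Let $\mathcal P_\alpha$ be the class of laws with $\|E(X|S=\cdot)\|_{H^\alpha}\le1$. Define
$$\mathcal E_n^*(\eta)=\inf\ \sup_{P\in\mathcal P_\alpha}\mathcal E_n(P),$$
where the infimum is over all procedures with $\sup_{P\in\mathcal P_\alpha}\beta_n(P)\le\eta$.

**Theorem 3.** *Let $\rho=\min\{1,n^{-1/2}(n/\eta^2)^{d/(4\alpha)}\}$. There are positive constants $c_0,C_0,\eta_0$, depending only on $\alpha$ and $d$, with the following properties.*

1. *If $\alpha>d/2$ and $0<\eta\le\eta_0$, then $c_0\rho\le\mathcal E_n^*(\eta)\le C_0\rho\sqrt{\log(2n/\eta)}$.*
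2. *If $\alpha=d/2$ and $0<\eta\le\eta_0$, then $\mathcal E_n^*(\eta)\ge c_0$.*
3. *If $0<\alpha<d/2$, then $\mathcal E_n^*(\eta)\to(1-\eta)/2$ for each $\eta\in(0,1)$.*

*The lower bounds use only uniformly distributed $S$. They also hold for Hölder balls of order $\alpha$ and any fixed radius, with constants depending on the radius.*

*Proof.* See Appendix A.4.

The value $(1-\eta)/2$ is achieved by releasing the raw data with probability $\eta$ and independent random signs otherwise.

**Corollary 1.** *Let $\mathbb X$ and $\mathcal H$ be as in Theorem 2, with $|\mathbb X|\ge2$ and feature map $\phi$. Let $c$ be a positive multiple of $\|\phi(x)-\phi(z)\|^2$. Consider the laws on $\mathbb X\times[0,1]^d$ for which $s\mapsto E(\phi(X)|S=s)$ is Lipschitz with a given positive constant. Problem 1 is solvable for this class if and only if $d=1$.*

*Proof.* See Appendix A.4.

### 6.2 Record-wise procedures

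Call a procedure *record-wise* if $\mathcal T$ determines a Markov kernel which is then applied independently to each $(X_t,S_t)$. This is the usual form of a learned representation.

**Proposition 2.** *Let $\alpha>0$. If record-wise procedures satisfy $\sup_{\mathcal P_\alpha}\mathcal E_n\to0$, then $\sup_{\mathcal P_\alpha}\beta_n\to1$.*

*Proof.* See Appendix A.5.

## 7 Discussion

A whole data set can be made almost independent of its sensitive features even when their influence cannot be estimated at rate $n^{-1/2}$. It is enough that this influence can be hidden under a Gaussian process, and on Sobolev classes this condition is also necessary.

The result has a consequence for testing. Suppose the records carry a further variable $Y$ that is conditionally independent of $X$ given $S$. Given $(\mathcal T,S_{1:n},Y_{1:n})$, the output of Theorem 1 is on average within $\eta$ of an i.i.d. sequence. Permuting $Z_{1:n}$ therefore calibrates any test statistic, with level inflated by at most $\eta$ and no assumption on the law of $Y$ given $S$.

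There are also limitations. Independence holds up to $\eta$, a bound $B$ must be known, and the training records are not protected. A predictor can still learn about $S$ from labels that are supplied separately. We have not evaluated the algorithm experimentally. The logarithmic gap in Theorem 3 and sharp rates for continuous $X$ remain open.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**(a) The algorithm is well defined.** The function $\sigma_t(\cdot)$ is continuous, and by (P2) it vanishes for $\tau\ge1$. Hence $\tau_t$ exists. By (P1), the entries of $w_t$ sum to one and $\sum_zv_{t,z}=0$. By (P2), for each $z$,
$$v_{t,z}=0\qquad\text{or}\qquad L\sigma_t\le\tau_t<\nu(z).\tag{5}$$
Thus, for $\omega\in A_t$, the numbers $\nu(z)+\langle v_{t,z},\omega\rangle$ form a probability vector, and
$$0<\nu(z)+\langle v_{t,z},\omega\rangle\le\min\{1,2\nu(z)\}.\tag{6}$$
The set $A_t$ is a symmetric convex neighbourhood of $0$, and $\omega_t$ lies almost surely in the support of $\Lambda_t$. So $\Lambda_{t+1}$ can be normalized. By induction, $H_t$, $\sigma_t$, $v_{t,z}$ and $A_t$ are functions of $Z_{1:t-1}$ alone.

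**(b) Good steps.** The map $a_t\mapsto\psi(s_t)/\sqrt\lambda$ extends to an isometry between the spans of these vectors. Hence the least-norm solution $\theta_x$ of
$$\langle a_t,\theta_x\rangle=p(x|s_t)-1/m,\qquad t\le n,$$
has norm at most $\sqrt\lambda\,\|p(x|\cdot)-1/m\|_{\mathcal G}$. It is linear in the right-hand side, so $\sum_x\theta_x=0$. The matrix $\theta$ with these columns lies in $\mathbb V$, and satisfies $p_t=\bar e+\theta[t]$ and $\|\theta\|^2\le\lambda B^2\le1$.

Put $\Theta=\theta+D$, and call step $t$ *good* if $\Theta-\omega_t\in A_t$. Since $p_t-\hat p_t=(\Theta-\omega_t)[t]$,
$$w_t=b_t+e_{X_t}\Pi_t+d_t,\qquad d_t(z)=\big((q_t-p_t)\Pi_t\big)(z)+\langle v_{t,z},\Theta-\omega_t\rangle.$$
At a good step $|d_t(z)|\le r_t+L\sigma_t=\tau_t$, and $d_t(z)=0$ if $\nu(z)\le\tau_t$. Therefore $|d_t(z)|\le b_t(z)$ for every $z$, and $w_t\ge0$ whatever the value of $X_t$.

Let $\mathcal F_t$ be generated by $D$, $\omega_{1:t}$ and $Z_{1:t-1}$. The variable $X_t$ is independent of $\mathcal F_t$. By (P1), at a good step,
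$$\Pr(Z_t=z\mid\mathcal F_t)=\nu(z)+\langle v_{t,z},\Theta-\omega_t\rangle.\tag{7}$$
By (P3) and the Lipschitz property of $W$, at a good step we also have
$$E(c(X_t,Z_t)\mid\mathcal F_t)\le3|b_t|+r_t+W(q_t,\nu)\le W(p_t,\nu)+4mr_t+3mL\sigma_t.\tag{8}$$

**(c) Concentration of $\Lambda_t$.** We use Theorem 5.1 of Brascamp and Lieb (1976). It states, in particular, that if a probability measure has a log-concave density with respect to a Gaussian with covariance $H^{-1}$, then the variance of $\langle v,\cdot\rangle$ under it is at most $\langle v,H^{-1}v\rangle$.

The measure $\Lambda_t$ is supported on a convex set. On this set its negative log-density has Hessian
$$I+\sum_{j<t}\frac{v_{j,Z_j}\otimes v_{j,Z_j}}{\big(\nu(Z_j)+\langle v_{j,Z_j},\omega-\omega_j\rangle\big)^2}\ \succeq\ H_t,$$
by (6). So the variance bound, with $H=H_t$, applies to $\Lambda_t$ and to all its exponential tilts. The cumulant generating function of $\langle v_{t,z},\cdot\rangle$ therefore has second derivative at most $\sigma_t^2$. For independent $\omega,\omega'\sim\Lambda_t$, Chernoff's bound and a union bound give
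$$\Pr(\omega-\omega'\notin A_t)\le2me^{-L^2/4}=\delta/n.\tag{9}$$

**(d) A stopped process.** For $\vartheta\in\mathbb V$, consider the following process, which uses the updates of Algorithm 1. At step $t$ it draws $\omega_t\sim\Lambda_t$ and stops if $\vartheta-\omega_t\notin A_t$. Otherwise it outputs $z$ with probability $\nu(z)+\langle v_{t,z},\vartheta-\omega_t\rangle$.

Let $K_\vartheta(F)$ be the probability that it completes all $n$ steps with output in $F$. This quantity does not involve $\theta$. Let $G$ be the event that all steps of Algorithm 1 are good, and let $\mathcal N_\theta$ be the law of $\Theta$. By (7),
$$\Pr(\{Z_{1:n}\in F\}\cap G)=\int K_\vartheta(F)\,\mathcal N_\theta(d\vartheta).\tag{10}$$

Now run the stopped process with $\vartheta\sim\mathcal N$. Condition on survival through step $t-1$ and on $(\omega_j,Z_j)_{j<t}$. By Bayes' rule, $\vartheta$ then has law $\Lambda_t$. So $\vartheta$ and $\omega_t$ are conditionally i.i.d., and their difference is symmetric.

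Since $A_t$ is symmetric, the term $\langle v_{t,z},\vartheta-\omega_t\rangle$ integrates to zero over the event of survival. The conditional probability of surviving step $t$ with output $z$ is thus $\nu(z)$ times the conditional probability of survival. By (9), it lies between $(1-\delta/n)\nu(z)$ and $\nu(z)$. Hence $\bar K=\int K_\vartheta\,\mathcal N(d\vartheta)$ satisfies
$$(1-\delta)\,\nu^{\otimes n}\le\bar K\le\nu^{\otimes n}.\tag{11}$$

Pinsker's inequality gives $\|\mathcal N_\theta-\mathcal N\|_{TV}\le\|\theta\|/2$. By (10) and (11), for every $F$,
$$\Pr(Z_{1:n}\in F)\ge\nu^{\otimes n}(F)-\delta-\|\theta\|/2.$$
This proves (3).

**(e) The sum of the widths.** Let $E_\nu$ denote expectation for $Z_{1:n}\sim\nu^{\otimes n}$, and put $\sigma_{t,z}^2=\langle v_{t,z},H_t^{-1}v_{t,z}\rangle$. Then
$$\log\det H_{t+1}-\log\det H_t=\log\Big(1+\frac{\sigma_{t,Z_t}^2}{2\nu(Z_t)}\Big)\ge\frac{\sigma_{t,Z_t}^2}{4\nu(Z_t)},$$
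because $\sigma_{t,z}\le\nu(z)$ by (5). Averaging over $Z_t$ and summing over $t$ gives
$$E_\nu\sum_t\sigma_t^2\le4E_\nu\log\det H_{n+1}.$$

Identify $\mathbb V$ with $\mathbb R^n\otimes\mathbb R_0^m$, where $\mathbb R_0^m$ is the space of zero-sum vectors. Then $H_{n+1}=I+\sum_ta_ta_t^\top\otimes C_t$, where $C_t\succeq0$ and
$$E_\nu\operatorname{tr}C_t\le\tfrac12E_\nu\sum_{x,z}\Pi_t(x,z)^2\le m/2\le m-1.$$
Conjugating all $C_t$ by one orthogonal map of $\mathbb R_0^m$ preserves $\det H_{n+1}$. Averaging over such maps replaces $C_t$ by $(\operatorname{tr}C_t)I/(m-1)$. By concavity and monotonicity of $\log\det$,
$$E_\nu\sum_t\sigma_t^2\le4(m-1)\log\det\Big(I+\sum_ta_ta_t^\top\Big)\le4m\gamma_n(\lambda).\tag{12}$$

**(f) Distortion.** We have $\int(d\mathcal N_\theta/d\mathcal N)^2\,d\mathcal N=e^{\|\theta\|^2}\le e$. The Cauchy–Schwarz inequality and (10)–(12) give
$$\Pr(G^c)\le\sqrt{e\delta},\qquad E\Big(\mathbf 1_G\,\frac1n\sum_t\sigma_t\Big)\le\Big(\frac en\,E_\nu\sum_t\sigma_t^2\Big)^{1/2}\le2\sqrt{\frac{em\gamma_n(\lambda)}n}.$$
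Bound $E(c(X_t,Z_t)\mid\mathcal F_t)$ by (8) on $G$ and by $1$ on $G^c$. Since $6\sqrt e<10$, inequality (4) follows. ∎

### A.2 Proof of Theorem 1

Take $\lambda=\eta^2/(4B^2)$ and $L^2=4\log(16mn^2/\eta)$, so that $\delta=\eta/(8n)$. Write $\gamma=\gamma_n(\lambda)$. Ties in minimizations are broken lexicographically.

**(a) Guesses and radii.** Define
$$\Sigma=\lambda I+\sum_i\psi(S_i')\otimes\psi(S_i'),\qquad\varsigma^2(s)=\langle\psi(s),\Sigma^{-1}\psi(s)\rangle,\qquad\kappa_i(s)=\langle\psi(s),\Sigma^{-1}\psi(S_i')\rangle.$$
Let $\tilde p(s)=\bar e+\sum_i\kappa_i(s)(e_{X_i'}-\bar e)$, and let $q(s)$ be a probability vector nearest to it in $\|\cdot\|_1$. Set
$$q_t=q(S_t),\qquad r_t=\min\{2,4mL\varsigma(S_t)\}.$$

We have $\sum_i\kappa_i(s)^2\le\varsigma^2(s)$. For $f\in\mathcal G$ we also have
$$\Big|f(s)-\sum_i\kappa_i(s)f(S_i')\Big|=\lambda|\langle\psi(s),\Sigma^{-1}f\rangle|\le\sqrt\lambda\,\|f\|_{\mathcal G}\,\varsigma(s).$$
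Given all sensitive features, each coordinate of $\tilde p(s)$ therefore has bias and standard deviation at most $\varsigma(s)$. By Hoeffding's inequality, its error exceeds $2L\varsigma(s)$ with probability at most $2e^{-2L^2}$. Passing from $\tilde p$ to $q$ at most doubles the $\ell_1$ error. Consequently,
$$\Pr\big(\|q_t-p(S_t)\|_1>r_t\text{ for some }t\big)\le\delta.\tag{13}$$

Let $\varsigma_j\ge\varsigma$ be defined like $\varsigma$ from the first $j$ training points. The determinant lemma gives $\sum_{j=0}^{n-1}\log(1+\varsigma_j^2(S'_{j+1}))\le\gamma$. Taking expectations yields $E\log(1+\varsigma^2(S_t))\le\gamma/n$. Since $\min\{1,x\}\le2\log(1+x)$,
$$E\,r_t\le4mL\sqrt{2\gamma/n}.\tag{14}$$

**(b) The target.** Put $\Phi(\nu)=E\,W(p(S),\nu)$. If $Z$ is independent of $S$ and has law $\nu$, conditioning on $S$ gives $E\,c(X,Z)\ge\Phi(\nu)$. So $\min\Phi\le c^*(P)$.

Let $\hat\nu$ minimize $\hat\Phi(\nu)=n^{-1}\sum_iW(q(S_i'),\nu)$. If $\mu_j$ are the eigenvalues of the training kernel matrix, then
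$$\sum_i\varsigma^2(S_i')=\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\gamma.$$
By (a), it follows that $n^{-1}\sum_iE\|q(S_i')-p(S_i')\|_1\le4m\sqrt{\gamma/n}$.

The simplex has a $1/n$-net for $\|\cdot\|_1$ with at most $(3n)^m$ points. Apply Hoeffding's inequality to $n^{-1}\sum_iW(p(S_i'),\nu)$ on this net. We obtain, for an absolute constant $C'$,
$$E\,\Phi(\hat\nu)-c^*(P)\le2E\sup_\nu|\hat\Phi(\nu)-\Phi(\nu)|\le8m\sqrt{\frac\gamma n}+C'\sqrt{\frac{m\log(2n)}n}.\tag{15}$$

**(c) Conclusion.** Run Algorithm 1 with target $\hat\nu$, and apply Proposition 1 conditionally on $(\mathcal T,S_{1:n})$.

Compare the law of $(\mathcal T,Z_{1:n},S_{1:n})$ with the law obtained by drawing $Z_{1:n}$ from $\hat\nu^{\otimes n}$. By (3) and (13), they are within $\eta/4+2\delta\le\eta/2$. Under the second law, $(\mathcal T,Z_{1:n})$ is independent of $S_{1:n}$. The marginals of $(\mathcal T,Z_{1:n})$ are also within $\eta/2$, so $\beta_n(P)\le\eta$.

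Combining (4) with (13)–(15) gives the distortion bound. ∎

### A.3 Proof of Theorem 2

**(a)** For fixed $\lambda$ we have $\gamma_n(\lambda)=o(n)$. Indeed, $\psi[\mathbb S]$ is compact, so it lies within any $\varepsilon>0$ of a subspace of finite dimension $J$. Split the kernel matrix along this subspace, and use $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$ for $A,A'\succeq0$. This gives
$$\gamma_n(\lambda)\le J\log\big(1+n\sup\nolimits_s\ell(s,s)/\lambda\big)+n\varepsilon^2/\lambda.$$

**(b)** Fix $\varepsilon\in(0,1)$. By uniform continuity, there are points $x_1,\dots,x_m$, $m\ge2$, and a continuous partition of unity $u_1,\dots,u_m$ with $u_j(x_j)>0$, such that
$$|c(x,z)-c(x_i,x_j)|\le\varepsilon\qquad\text{whenever }u_i(x)u_j(z)>0.$$
Choose $g_j\in\mathcal H$ uniformly within $\varepsilon/(2m)$ of $(1-\varepsilon)(u_j-1/m)$, and put
$$h_j=\frac1m+g_j-\frac1m\sum_ig_i.$$
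Then $\sum_jh_j=1$, $h_j\ge(1-\varepsilon)u_j$ and $h_j-1/m\in\mathcal H$.

Give each record, independently, a label $\tilde X$ that equals $j$ with probability $h_j(X)$. Then $\Pr(u_{\tilde X}(X)=0)\le\varepsilon$. Moreover, $(\tilde X,S)$ satisfies (2) with a constant that does not depend on $P\in\mathcal P$.

**(c)** Apply Theorem 1 to the labels, with cost $c(x_i,x_j)$ and $\eta=\varepsilon$, and release the points $x_j$ indexed by its output. The dependence is at most $\varepsilon$, because $\mathcal T$ influences the output only through its labelled version. The true distortion exceeds the distortion of the labels by at most $2\varepsilon$.

If $Z$ is independent of $S$, so is the smallest $j$ with $u_j(Z)>0$. The benchmark for the labels is therefore at most $c^*(P)+2\varepsilon$. By (a), $\sup_{\mathcal P}\mathcal E_n\le5\varepsilon$ for all large $n$. Letting $\varepsilon$ tend to zero slowly with $n$ completes the proof. ∎

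### A.4 Proofs of Theorem 3 and Corollary 1

**(a) Upper bounds.** For $\alpha>d/2$, the space $H^\alpha$ has reproducing kernel $\sum_j(1+|j|^2)^{-\alpha}e^{i\pi\langle j,s-s'\rangle}$. Hadamard's inequality in the Fourier coordinates gives, for $\lambda\le1$,
$$\gamma_n(\lambda)\le\sum_{j\in\mathbb Z^d}\log\Big(1+\frac n\lambda(1+|j|^2)^{-\alpha}\Big)\le C_{\alpha,d}\,(n/\lambda)^{d/(2\alpha)}.$$
Theorem 1 now gives the upper bound in part 1. The coin-tossing procedure described after the theorem has dependence at most $\eta$ and distortion $(1-\eta)/2$. This gives the upper bound in part 3.

**(b) A family of laws.** Fix $\zeta\in(0,1/2]$. Let $g$ be smooth, compactly supported in $(0,1)^d$ and odd under reflection about the centre, with $|g|\le1$ and $\int g^2\ge1-\zeta$.

Divide $\mathbb S$ into $N=J^d$ equal cubes, and let $g_j$ be the copy of $g$ on cube $j$, rescaled in its argument only. For $\xi\in\{\pm1\}^N$, put $f_\xi=\sum_j\xi_jg_j$. Under $P_\xi$, let $S$ be uniform and
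$$E(X|S)=an^{-1/2}f_\xi(S).$$
Under $P_0$, let $S$ be uniform and $X$ an independent fair sign, so that $c^*(P_0)=0$.

Derivatives of $f_\xi$ of integer order $r$ are $O(J^r)$. By interpolation, its Sobolev and Hölder norms of order $\alpha$ are $O(J^\alpha)$. So there is $C_1\ge1$ such that $P_\xi$ belongs to the class whenever
$$C_1\,a\,n^{-1/2}J^\alpha\le1.\tag{16}$$

**(c) Lower bounds in parts 1 and 2.** Take $\zeta=1/2$, $M=32$, $a=32M\eta$ and
$$J=\big\lfloor\min\{n^{1/d},(\sqrt n/(C_1a))^{1/\alpha}\}\big\rfloor.$$
For small $\eta_0$ we have $a\le1/(24M)$ and $1\le N\le n$, and (16) holds. Also $\sqrt{N/n}$ is at least a constant multiple of $\rho$. It suffices to derive a contradiction from the assumptions
$$\sup_\xi\beta_n(P_\xi)\le\eta\qquad\text{and}\qquad\Delta:=\mathcal E_n(P_0)\le\frac{\sqrt{N/n}}{256M}.$$

Let $[\,\cdot\,]$ denote truncation to $[-M,M]$. For $z\in\{\pm1\}^n$, define
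$$T_j(z)=\sqrt{\frac Nn}\sum_tg_j(S_t)z_t,\qquad U_\xi(z)=\frac1{\sqrt N}\sum_j\xi_jT_j(z),\qquad F_\xi(z)=\Big[\frac1{\sqrt N}\sum_j\xi_j[T_j(z)]\Big].$$
Write $X$ and $Z$ for $X_{1:n}$ and $Z_{1:n}$. Until further notice, the data have law $P_0$ and $\xi$ is uniform and independent of everything else.

We have $1/2\le EU_\xi(X)^2\le1$, $EU_\xi(X)^4\le3$ and $ET_j(X)^4\le3+N/n\le4$. Since $|y-[y]|\le y^2/M$,
$$\|F_\xi(X)-U_\xi(X)\|_2\le4/M=1/8.$$
The $g_j$ have disjoint supports, so
$$\|F_\xi(Z)-F_\xi(X)\|_2^2\le\frac{2M}N\sum_jE|T_j(Z)-T_j(X)|\le4M\Delta\sqrt{n/N}\le\frac1{64}.$$
It follows that
$$E\,F_\xi(Z)U_\xi(X)\ge1/4.\tag{17}$$

Let $\mathcal R_\xi=\prod_t(1+an^{-1/2}f_\xi(S_t)X_t)$ be the likelihood ratio of the records to be released, and let $\mathcal R_\xi'$ be that of $\mathcal T$. Expanding the product into orthogonal terms gives
$$\|\mathcal R_\xi-1-aU_\xi(X)\|_2^2\le e^{a^2}-1-a^2\le a^4,\qquad E|\mathcal R_\xi'-1|\le2a.$$
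Put $Y_\xi=\min\{1,\mathcal R_\xi',\mathcal R_{-\xi}'\}$. Since likelihood ratios have mean one, $E(1-Y_\xi)\le2a$.

For fixed $\xi$, use $(Y_\xi/\mathcal R'_\xi)F_\xi(Z)$ as a test function in the definition of $\beta_n(P_\xi)$. It is bounded by $M$. Under the product of the marginals it has mean zero, because reflecting every $S_t$ within its cube changes its sign. Changing measure to $P_0$ and averaging over $\xi$ gives
$$2M\eta\ \ge\ E\,Y_\xi\mathcal R_\xi F_\xi(Z)\ \ge\ E\,Y_\xi F_\xi(Z)+a\,E\,Y_\xi F_\xi(Z)U_\xi(X)-Ma^2.$$
The first term on the right vanishes by the symmetry $\xi\mapsto-\xi$. By (17) and $E(|U_\xi(X)|\mid\xi,\mathcal T)\le1$, the second is at least $a(1/4-2Ma)$. Hence
$$2M\eta\ge a/4-3Ma^2\ge a/8=4M\eta,$$
a contradiction. For $\alpha=d/2$ we have $\rho=1$, which gives part 2.

**(d) Lower bound in part 3.** Take $a=\log n$ and $J=\lfloor n^\kappa\rfloor$ with $1/d<\kappa<1/(2\alpha)$. Then (16) holds for large $n$, and $n/N\to0$.

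Let $Q$ be the joint law when $\xi$ is uniform and the $2n$ records are drawn from $P_\xi$. The $\chi^2$-divergence of its data marginal from $P_0^{\otimes2n}$ is
$$E_{\xi,\xi'}\Big(1+\frac{a^2\langle\xi,\xi'\rangle\int g^2}{nN}\Big)^{2n}-1\le e^{2a^4/N}-1\to0.\tag{18}$$
Under the product of the marginals, $U_\xi(Z)=n^{-1/2}\sum_tf_\xi(S_t)Z_t$ has second moment at most one. A procedure with dependence at most $\eta$ therefore satisfies
$$Q\big(U_\xi(Z)>\sqrt a\big)\le\eta+1/a.\tag{19}$$

Under $Q$, given the data and $Z$, the signs $\xi_j$ are independent. Their conditional means are
$$\tanh\Big(\sum\operatorname{artanh}\big(an^{-1/2}g_j(s)x\big)\Big),$$
where the sum runs over the records $(x,s)$ in cube $j$.

Let $n_t$ be the number of records, out of all $2n$, in the cube of $S_t$. Then $En_t\le1+2n/N$. The conditional mean of the sign of that cube has modulus at most $an^{-1/2}n_t$. It equals $an^{-1/2}g_j(S_t)X_t$ when $n_t=1$. Hence the conditional mean of $U_\xi(Z)$ differs from
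$$\frac an\sum_tf_\xi(S_t)^2X_tZ_t$$
by at most $3an^{-1}\sum_t(n_t-1)=o_Q(a)$. Note that $f_\xi^2$ does not depend on $\xi$. The conditional variance of $U_\xi(Z)$ is at most $n^{-1}\sum_tn_t=O_Q(1)$.

Put $\varrho=n^{-1}\sum_tX_tZ_t$. By the law of large numbers,
$$U_\xi(Z)/a\ge\varrho-\zeta-o_Q(1).$$
By (19), $Q(\varrho>2\zeta)\le\eta+o(1)$. By (18), the same holds under $P_0$. So
$$\mathcal E_n(P_0)=\tfrac12(1-E_{P_0}\varrho)\ge\tfrac12(1-\eta-2\zeta)-o(1).$$
Since $\zeta$ is arbitrary, part 3 follows.

**(e) The corollary.** For $d=1$, the function $s\mapsto E(h(X)|S=s)$ is bounded and Lipschitz with constants $O(\|h\|_{\mathcal H})$. Theorem 2 applies with $\mathcal G=H^1$.

For $d\ge2$, identify $\pm1$ with two points $x_\pm$ such that $\phi(x_+)\ne\phi(x_-)$. Round each output to the nearer of the two in $\mathcal H$. This does not increase $\beta_n$, and the resulting Hamming distortion is at most a constant times the original distortion. The Hölder lower bounds with $\alpha=1\le d/2$ then rule out a solution. ∎

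### A.5 Proof of Proposition 2

Use the family of Appendix A.4 with $\zeta=1/2$, $a=\log n$ and $J=\lfloor n^\kappa\rfloor$, where $0<\kappa<1/(2\alpha)$. Then (16) holds for large $n$, and so does (18).

Write the mean output of the learned kernel at $(x,s)$ as $\mu_0(s)+x\mu_1(s)$, where $|\mu_1|\le1$. Since $\mathcal E_n(P_0)\to0$, we have $E\int(1-\mu_1)\to0$ under $P_0$. By (18), this also holds under $Q$.

Given $\mathcal T$, the signs are independent under $Q$. Flipping one sign changes the law of $\mathcal T$ by $O(a/\sqrt N)$ in total variation, by Pinsker's inequality. Hence $E|E(\xi_j|\mathcal T)|=O(a/\sqrt N)\to0$.

Call cube $j$ *open* if $N\int g_j^2\mu_1\ge1/4$ and both values of $\xi_j$ have posterior probability at least $1/3$. By the preceding two paragraphs, the fraction of open cubes tends to one in probability.

Given $\xi$ and $\mathcal T$, the conditional mean of an output given $S=s$ is $\mu(s)$, where $\mu=\mu_0+an^{-1/2}f_\xi\mu_1$. For an open cube, at least one value of $\xi_j$ gives $|\int g_j\mu|\ge a/(4N\sqrt n)$. With probability tending to one, this inequality therefore holds for at least $N/4$ cubes. The $g_j$ are orthogonal and centred, so on this event Bessel's inequality gives
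$$\Gamma:=n\operatorname{Var}\mu(S)\ge nN\sum_j\Big(\int g_j\mu\Big)^2\ge a^2/64.$$

Given $\xi$ and $\mathcal T$, consider the statistic $\sum_t(\mu(S_t)-\int\mu)Z_t$. Its mean is $\Gamma$ under the joint law and $0$ under the product of the marginals. Its variance is at most $\Gamma$ under both. By Chebyshev's inequality, the conditional total variation distance is at least $1-8/\Gamma$. The average of $\beta_n(P_\xi)$ over $\xi$ therefore tends to one. ∎
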